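# How Much Memory Does Partial Observation Cost on a Given Plant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum supervisor under full observation is never larger than a control equivalent one under partial observation. We ask how large the difference can be once the plant is fixed. Let $\Pi_G(k)$ be the largest minimum size of a partial-observation supervisor of a plant $G$ whose closed loop can be realized with $k$ states under full observation. We define a rational number $\rho(G)$ by fractional covering problems on the plant, and prove that $\Pi_G(k)=O(k^{\rho(G)})$ for every plant. The bound is tight if all controllable events are observable, and also if the plant satisfies a branching condition. In particular, for every plant the cost over normal closed loops is exactly of order $k^{\rho}$ for a rational $\rho$. Every rational $\rho\ge1$ occurs, and a four-state plant already gives $\Theta(k^{3/2})$. On a single plant, normality and observability can give any two rational exponents $1\le\rho_1\le\rho_2$. For plants whose controllable events are observable, deciding whether the cost is at most linear is PSPACE-complete. Nonblockingness is not imposed on the supervisors.

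**Index Terms:** supervisory control, supervisor reduction, control equivalence, partial observation, fractional cover.

## I. Introduction

In supervisory control theory [1], a synthesized supervisor usually repeats much information that is already present in the plant. Supervisor reduction removes this information without changing the closed loop. Vaz and Wonham [2] based reduction on control covers. Su and Wonham [3] gave a polynomial-time reduction procedure and proved that exact minimization is NP-hard.

Su [4] extended the theory to partial observation (see also [5], [7]). Corollary 1 of [4] says that, for a given closed loop, the minimum reduced supervisor under full observation is no larger than the one under partial observation. It gives no bound in the other direction. A designer typically keeps one plant and tries many requirements on it, so two questions arise.

**Q1:** For a given plant, how fast can the minimum size under partial observation grow with the minimum size under full observation, and which feature of the plant determines the rate?

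**Q2:** The reduction procedure of [4] does not depend on the choice between observability and normality [6]. Does the rate depend on it?

We answer Q1 by a rational exponent $\rho(G)$, which measures how future control decisions are shared among plant states that remain indistinguishable along a loop. It gives an upper bound for every plant (Theorem 1). It gives the exact order of growth if all controllable events are observable, if an optimal loop branches in a sense defined below, or if $\rho(G)\le1$ (Theorem 2). This settles Q1 for normal closed loops on every plant. The answer to Q2 is yes, and the two rates can be arbitrarily far apart (Theorem 3). Theorem 4 treats the computation of the exponent.

Exponential lower bounds are known for supervisors under partial observation [8], projected languages [9] and infimal observable superlanguages [10]. These are worst cases over growing families of automata, and they do not give the rate for a particular supervised plant. For an $n$-state plant and a $k$-state supervisor, the subset construction used in [4] has the general bound $2^{nk}$. We know of no earlier determination of the rate for a fixed plant.

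Our counting lemma adapts the fractional cover inequality that originates in Shearer's lemma [11], [12] and bounds the size of database joins [13]. Its inductive proof follows an idea of [14]. The additional difficulty here is that the decisions visible from a plant state depend on the supervisor's other decisions. Our lower bound combines the duality argument of [13] with counters of prime length, a standard device in automata theory (see, e.g., [10]).

Section II gives preliminaries. Section III defines the exponent and proves the upper bound, and Section IV proves the lower bounds. Section V determines the possible exponents and their complexity. Section VI concludes.

## II. Preliminaries on supervisors and their sizes

A plant is a deterministic finite automaton $G=(X,\Sigma,\xi,x_0,X_m)$ with $n=|X|$, together with partitions $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$. Let $P:\Sigma^*\to\Sigma_o^*$ be the natural projection.

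A *supervisor* is a deterministic finite automaton $S$ over $\Sigma$ in which every uncontrollable event is defined at every state. It is *feasible* if all its unobservable transitions are selfloops. For reachable automata this is the notion used in [4]. Its *closed loop* is the pair $(L(G)\cap L(S),\,L_m(G)\cap L_m(S))$. Supervisors with the same closed loop are *control equivalent*. As in the definition of feasibility in [4], we do not require nonblockingness.

**Definition 1.** For a feasible $S$, let $\mu_f(S)$ be the least number of states of a supervisor control equivalent to $S$. Let $\mu_p(S)$ be the least number of states of a feasible one. The *cost of partial observation* on $G$ is
$$\Pi_G(k):=\max\{\mu_p(S)\mid S\text{ feasible},\ \mu_f(S)\le k\}.$$
The *normal cost* $\Pi^N_G(k)$ is the same maximum over those $S$ whose closed behavior $K=L(G)\cap L(S)$ is normal, that is, $P^{-1}P(K)\cap L(G)=K$. □

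Constants in $O$, $\Omega$ and $\Theta$ depend only on $G$.

Let $G^N$ be $G$ with all unobservable events declared uncontrollable. Feasible supervisors of $G^N$ have normal closed behaviors. Conversely, take any supervisor of $G$ with a normal closed behavior, and add a selfloop for each missing unobservable event. The result is a supervisor of $G^N$ with the same size and closed loop, and feasibility is preserved. Hence
$$\Pi^N_G=\Pi_{G^N}.\tag{1}$$

**Example 1.** For integers $1\le b\le r$, the plant $G_{r,b}$ has an initial state $x_0$, which is the only marker state, and $r$ *modes* indexed modulo $r$. Its events are as follows.

- An unobservable uncontrollable event $f_i$ leads from $x_0$ to mode $i$.
- An observable uncontrollable event $\mathit{tick}$ is selflooped at every mode.
- An observable controllable event $c_j$ leads to $x_0$ from each mode in $I_j:=\{j,\dots,j+b-1\}$.

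In $G_{3,2}$, choose three distinct primes $p_j$ of order $\sqrt k$. During the first visit to the modes, disable $c_j$ when the number of ticks is a positive multiple of $p_j$. A supervisor that sees the mode needs only two of the three counters, hence $O(k)$ states. A feasible supervisor needs all three, hence $\Omega(k^{3/2})$ states. We will see that no closed loop on this plant is asymptotically worse.

We now describe supervisors by their decisions. Let $\Delta:=\Sigma_c\cup\{\mathrm{mk}\}$, where mk stands for marking. Put $X_d:=\{x\mid \xi(x,d)!\}$ for $d\in\Sigma_c$, and $X_{\mathrm{mk}}:=X_m$.

A *decision* is a pair $(v,d)\in\Sigma_o^*\times\Delta$. A *policy* $\pi$ is a set of decisions. It *grants* its members and *refuses* the others. Its residual after $u$ is $\pi_u:=\{(v,d)\mid(uv,d)\in\pi\}$.

Let $L(x,\pi)$ consist of the strings $s$ with $\xi(x,s)!$ such that $(Pt,\sigma)\in\pi$ for every prefix $t\sigma$ of $s$ with $\sigma\in\Sigma_c$. Let $L_m(x,\pi)$ consist of those $s\in L(x,\pi)$ with $\xi(x,s)\in X_m$ and $(Ps,\mathrm{mk})\in\pi$. The *view* of $\pi$ from $x$ is
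$$V(x,\pi):=(L(x,\pi),L_m(x,\pi)).$$

A feasible supervisor defines a finite-state policy $\pi$ with closed loop $V(x_0,\pi)$. Conversely, a policy computed by an $N$-state Moore machine over $\Sigma_o$ is realized by a feasible supervisor with $N$ states.

We say that $\pi$ *meets* $(v,d)$ from $x$ if some $s\in L(x,\pi)$ has $Ps=v$ and $\xi(x,s)\in X_d$. The following facts hold by the definitions and induction on string length.

- **(F1)** If $s\in L(x,\pi)$, the left quotient of $V(x,\pi)$ by $s$ is $V(\xi(x,s),\pi_{Ps})$.
- **(F2)** If $\pi'$ agrees with $\pi$ on all decisions that $\pi$ meets from $x$, then $V(x,\pi')=V(x,\pi)$.
- **(F3)** If $\pi\subseteq\pi'$, then $L(x,\pi)\subseteq L(x,\pi')$.

## III. Information that bounds the cost of partial observation

Let $H:=\Sigma_c\cap\Sigma_{uo}$. For a *pattern* $\gamma\subseteq H$, put $U_\gamma:=(\gamma\cup(\Sigma_{uc}\cap\Sigma_{uo}))^*$. A *step* is a pair $(\gamma,\sigma)$ with $\sigma\in\Sigma_o$. Define
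$$R(\gamma,\sigma):=\{(x,x')\mid(\exists t\in U_\gamma)\ \xi(x,t\sigma)=x'\},$$
$$T(\gamma,d):=\{x\mid(\exists t\in U_\gamma)\ \xi(x,t)\in X_d\}.$$

For a sequence $\alpha$ of steps, $R(\alpha)$ is the composition of their relations, and $\mathrm{obs}(\alpha)$ is the word of their events. For a relation $e$, we write $Ae$ for the image and $e^{-1}A$ for the preimage of a set $A$. A *decision set* is a set of the form $R(\beta)^{-1}T(\gamma,d)$, where $\beta$ may be empty. If $H=\varnothing$, a step is simply an observable event.

A policy $\pi$ uses the pattern $\gamma_\pi(v):=\{d\in H\mid(v,d)\in\pi\}$ after observing $v$. It therefore assigns to each word $v$ a step sequence $\pi[v]$ with observation $v$. We say that $\pi$ *admits* $v$ if it grants $(v',\sigma)$ for every prefix $v'\sigma$ of $v$ with $\sigma\in\Sigma_c$. The projection of every string in $L(x,\pi)$ is admitted. We need two further facts.

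- **(F4)** Suppose that $\pi$ admits $v$. Then $xR(\pi[v])$ is the set of states reached by those strings of $L(x,\pi)$ that have projection $v$ and are empty or end in an observable event. Moreover, $\pi$ meets $(v,d)$ from exactly the states in $R(\pi[v])^{-1}T(\gamma_\pi(v),d)$.
- **(F5)** $T(\gamma,d)$ does not depend on whether $d\in\gamma$, since a shortest string reaching $X_d$ does not contain $d$.

**Definition 2.** A *loop* of $G$ is a pair $(Q,e)$ such that, for some nonempty step sequences $\alpha$ and $\omega$,
$$Q=x_0R(\alpha),\qquad e=R(\omega),\qquad ee=e,\qquad Qe=Q.$$
Let $\mathcal B(Q,e)$ be the family of nonempty sets $Q\cap e^{-1}C$, where $C$ is a decision set. Put
$$\tau(Q,e):=\min\Big\{\sum_{x\in Q}y_x\ \Big|\ y\ge0,\ \ \sum_{x\in B}y_x\ge1\text{ for all }B\in\mathcal B(Q,e)\Big\}.\tag{2}$$
The *observation exponent* $\rho(G)$ is the maximum of $\tau(Q,e)$ over all loops, or $0$ if there is no loop. □

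There are finitely many loops, so $\rho(G)$ is rational. It is either $0$ or lies in $[1,n]$. Informally, each $B\in\mathcal B(Q,e)$ lists the states of the estimate $Q$ to which one particular future decision matters.

In Example 1, consider first a loop with $Q\ne\varnothing$ and $\mathrm{obs}(\omega)\in\mathit{tick}^+$. Then $Q$ is the set of modes, $e$ is the identity on $Q$, and $\mathcal B(Q,e)=\{I_1,\dots,I_r\}$. The weights $y_x=1/b$ are feasible, and summing the $r$ constraints shows that they are optimal. So $\tau=r/b$.

If instead $\mathrm{obs}(\omega)$ contains some $c_j$, all runs pass through $x_0$ at that point. Then $e$ has the form $A\times A'$, and $\mathcal B(Q,e)$ has at most one member, so $\tau\le1$. Hence
$$\rho(G_{r,b})=r/b.\tag{3}$$

For a set $F$ of policies and $A\subseteq X$, let $N_A(F)$ be the number of distinct tuples $(V(x,\pi))_{x\in A}$ with $\pi\in F$.

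**Lemma 1.** Let $(Q,e)$ be a loop, and let $y$ satisfy the constraints in (2). Every nonempty finite set $F$ of policies satisfies
$$N_Q(F)\le\prod_{x\in Q}N_{xe}(F)^{y_x}.$$

*Proof:* We use induction on $|F|$. The claim is clear if $N_Q(F)=1$, so assume that $N_Q(F)>1$. Let $\pi^\circ$ be the intersection of the policies in $F$.

If all members of $F$ agreed on every decision that $\pi^\circ$ meets from a state of $Q$, they would agree with $\pi^\circ$ on these decisions. Then (F2) would give $N_Q(F)=1$. So some decision $(v,d)$ that $\pi^\circ$ meets from a state of $Q$ splits $F$ into two nonempty parts: $F_0$, which refuses it, and $F_1$, which grants it.

Let $C$ be the set of all states from which $\pi^\circ$ meets $(v,d)$. By (F4), $C$ is a decision set. It intersects $Q=Qe$, so $B:=Q\cap e^{-1}C$ belongs to $\mathcal B(Q,e)$.

For $x\in B$, choose $x'\in xe\cap C$ and a string $s$ through which $\pi^\circ$ meets $(v,d)$ from $x'$. By (F3), $s\in L(x',\pi)$ for every $\pi\in F$. Thus $V(x',\pi)$ reveals whether $\pi$ grants $(v,d)$: we test whether $sd\in L(x',\pi)$, or whether $s\in L_m(x',\pi)$ if $d=\mathrm{mk}$. Consequently the ratios
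$$a_{x,i}:=N_{xe}(F_i)/N_{xe}(F)\le1$$
satisfy $a_{x,0}+a_{x,1}=1$ for all $x\in B$.

Put $Y:=\sum_{x\in B}y_x\ge1$. The induction hypothesis and the weighted arithmetic–geometric mean inequality give
$$\frac{N_Q(F)}{\prod_{x\in Q}N_{xe}(F)^{y_x}}\le\sum_{i=0}^1\prod_{x\in Q}a_{x,i}^{y_x}\le\sum_{i=0}^1\prod_{x\in B}a_{x,i}^{y_x/Y}\le\sum_{i=0}^1\sum_{x\in B}\frac{y_x}{Y}a_{x,i}=1.\qquad\blacksquare$$

**Theorem 1.** For every plant $G$, we have $\Pi_G(k)=O(k^{\rho(G)})$.

*Proof:* Let $S$ be feasible, with policy $\pi$, closed loop $(K,K_m)$ and $\mu_f(S)\le k$.

1\. For $u\in\Sigma_o^*$ put $E(u):=\{\xi(x_0,s)\mid s\in K,\ Ps=u\}$. If $x\in E(u)$ is reached by $s$, then by (F1), $V(x,\pi_u)$ is the quotient of $(K,K_m)$ by $s$. This quotient is determined by $x$ and by the state that $s$ reaches in a control equivalent supervisor with at most $k$ states. Hence, for each $x$,
$$|\{V(x,\pi_u)\mid x\in E(u)\}|\le k.\tag{4}$$

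2\. Define the *profile* $\Phi(u):=\{(x,V(x,\pi_u))\mid x\in E(u)\}$. By (F1), $\Phi(u)$ and $v$ determine $\Phi(uv)$. The profile also determines which decisions $(u,d)$ are both met from $x_0$ and granted.

So the profiles are the states of a Moore machine that grants exactly these decisions. By (F2), its closed loop is $(K,K_m)$. Thus $\mu_p(S)$ is at most the number of profiles.

3\. There is an integer $N$, depending only on $G$, such that every sequence of $N$ steps contains a nonempty consecutive block whose relation is idempotent. To see this, color each pair of positions by the relation of the block between them. Ramsey's theorem gives a monochromatic triangle, and its color $e$ satisfies $ee=e$.

Therefore every $u\in P(K)$ with $|u|\ge N$ can be written as $u=u_0wu_1$, where $w\neq\epsilon$, $|wu_1|\le N$, and $e:=R(\pi_{u_0}[w])$ is idempotent. Put $Q':=x_0R(\pi[u_0])$ and $Q:=Q'e$. Then $(Q,e)$ is a loop.

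Fix one such factorization for each $u$, and call $(Q',e,w,u_1)$ its *type*. The number of types is bounded in terms of $G$.

4\. Fix a type, and let $F$ be the finite set of residuals $\pi_{u_0w}$ arising from words of this type. By (F4) and (F1), the views of $\pi_{u_0w}$ from the states of $Q$ determine $\Phi(u_0w)$, and hence $\Phi(u)$. So this type contributes at most $N_Q(F)$ profiles.

For $x\in Q$, fix $x^-\in Q'$ with $x\in x^-e$. Idempotence gives $xe\subseteq x^-e$. By (F4), for each $x'\in xe$ the language $L(x^-,\pi_{u_0})$ contains a string with projection $w$ that leads from $x^-$ to $x'$. By (F1), the quotient of $V(x^-,\pi_{u_0})$ by any such string is $V(x',\pi_{u_0w})$.

Thus the single view $V(x^-,\pi_{u_0})$ determines all views of $\pi_{u_0w}$ from $xe$. Since $x^-\in E(u_0)$, (4) gives $N_{xe}(F)\le k$. Lemma 1 with an optimal $y$ now yields
$$N_Q(F)\le k^{\tau(Q,e)}\le k^{\rho(G)}.$$

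Words shorter than $N$ contribute a bounded number of profiles, and words outside $P(K)$ contribute only the empty profile. Summing over the types completes the proof. ∎

The machine in part 2 is essentially the supervisor **SUPER** of [4], built after merging closed-loop states that have the same plant state and the same future. By (4), it has at most $(k+1)^n$ states. Theorem 1 lowers this exponent from $n$ to $\rho(G)$.

## IV. Information that a feasible supervisor must store

We begin with a lower bound that needs no assumption on the events.

**Proposition 1.** If $\rho(G)>0$, then $\Pi_G(k)=\Omega(k)$.

*Proof:* Some loop has $\mathcal B(Q,e)\ne\varnothing$. Hence there are $\alpha,\beta,\gamma,d$ and a nonempty $\omega$ such that $x_0\in R(\alpha\omega^l\beta)^{-1}T(\gamma,d)$ for every $l\ge1$. Put $v:=\mathrm{obs}(\alpha\omega^l\beta)$.

Let $\pi$ use the patterns of $\alpha\omega^l\beta$ along $v$, use the pattern $(\gamma\cup\{d\})\cap H$ at $v$, and grant all other decisions. Let $\pi':=\pi\setminus\{(v,d)\}$. Both policies have Moore machines with $|v|+2$ states.

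By (F4) and (F5), both meet $(v,d)$ from $x_0$. So their closed loops differ, although they agree on all strings shorter than $|v|$.

Let $\mu,\mu'$ be the minimum sizes of feasible supervisors for these closed loops. The closed loops are recognized by complete Moore machines with at most $n\mu+1$ and $n\mu'+1$ states. Two inequivalent Moore machines are distinguished by a string shorter than the sum of their sizes [15]. Hence $|v|\le n(\mu+\mu')+2$, which gives
$$\Pi_G(|v|+2)\ge\frac{|v|-2}{2n}.$$
The lengths $|v|$ form an infinite arithmetic progression, and $\Pi_G$ is nondecreasing. The claim follows. ∎

To obtain more than linear growth, a supervisor must be able to make several decisions independently. When unobservable events can be disabled, the following condition guarantees this.

**Definition 3.** A loop $(Q,e)$ is *forked* if $e=R(\omega_0)=R(\omega_1)$ for step sequences
$$\omega_0=\lambda\,(\gamma,\sigma_0)\,\lambda_0,\qquad\omega_1=\lambda\,(\gamma,\sigma_1)\,\lambda_1,\qquad\sigma_0\ne\sigma_1.\qquad\square$$

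In other words, the loop can be traversed in two ways whose first difference is an observation, rather than a control action.

**Theorem 2.** We have $\Pi_G(k)=\Theta(k^{\rho(G)})$ under each of the following conditions:

- (a) $\Sigma_c\subseteq\Sigma_o$;
- (b) some loop with $\tau(Q,e)=\rho(G)$ is forked;
- (c) $\rho(G)\le1$.

*Proof:* Theorem 1 gives the upper bound, and Proposition 1 then settles (c). So assume that $\rho:=\rho(G)>1$. Fix a loop $(Q,e)$ attaining $\rho$, forked in case (b). Take $\alpha,\omega$ as in Definition 2, and put $u:=\mathrm{obs}(\alpha)$.

1\. *Weights.* Let $B_1,\dots,B_h$ be the inclusion-minimal members of $\mathcal B(Q,e)$. Only their constraints matter in (2), and $h\ge2$ because $\rho>1$. Linear programming duality gives $\eta_1,\dots,\eta_h\ge0$ with
$$\sum_j\eta_j=\rho,\qquad\sum_{j:\,x\in B_j}\eta_j\le1\quad(x\in Q).\tag{5}$$
Write $B_j=Q\cap e^{-1}R(\beta_j)^{-1}T(\gamma_j,d_j)$.

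2\. *Independent decisions.* We construct words $w\ne\epsilon$ and $v_1,\dots,v_h$, and a finite-state policy $\pi^0$ that admits $u$ and has $\pi^0[u]=\alpha$. Call the decisions $\langle l,j\rangle:=(w^lv_j,d_j)$, for $l\ge1$ and $1\le j\le h$, the *sites*. They will have the following property.

> (∗) The sites are distinct and are granted by $\pi^0_u$. Every policy obtained from $\pi^0_u$ by refusing some sites meets $\langle l,j\rangle$ from $x\in Q$ if and only if $x\in B_j$.

*Case (a).* Let $\pi^0$ grant everything, and put $w:=\mathrm{obs}(\omega)$ and $v_j:=\mathrm{obs}(\beta_j)$. If no site is refused, the stated equivalence follows from (F4) and $e^l=e$. Sites with different $j$ are then distinct because the $B_j$ are distinct. Sites with the same $j$ have different lengths.

Refusing $\langle l',j'\rangle$ can affect whether $\langle l,j\rangle$ is met only if $d_{j'}\in\Sigma_c$ and $w^{l'}v_{j'}d_{j'}$ is a prefix of $w^lv_j$. Suppose that this happens. Under $\pi^0_u$, every state that meets $\langle l,j\rangle$ then also meets $\langle l',j'\rangle$. So $B_j\subseteq B_{j'}$, and minimality gives $j=j'$.

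It follows that $l>l'$ and that $v_jd_j$ is a prefix of $w^{l-l'}v_j$. By iteration, $v_jd_j$ is a prefix of $w^{i(l-l')}v_j$ for all $i\ge1$, and hence of a power of $w$. Now take $j''\ne j$. For large $i$, the word $wv_jd_j$ is a prefix of $w^iv_{j''}$. As before, this gives $B_{j''}\subseteq B_j$, contradicting minimality. Thus (∗) holds.

*Case (b).* Consider the step sequences
$$\alpha\,\omega_0^l\,\omega_1^j\,\omega_0\,\beta_j\qquad(l\ge1,\ 1\le j\le h).$$
The binary words $0^l1^j0$ form a prefix-free set. So any two of these sequences agree up to a position where one has $(\gamma,\sigma_0)$ and the other has $(\gamma,\sigma_1)$. Their observations are therefore prefix-incomparable, and they prescribe the same pattern at every common prefix.

Let $\pi^0$ use the prescribed patterns along all these observations, and the pattern $(\gamma_j\cup\{d_j\})\cap H$ at the end of each. Let it grant all other decisions. Put $w:=\mathrm{obs}(\omega_0)$ and $v_j:=\mathrm{obs}(\omega_1^j\omega_0\beta_j)$.

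The words at which a given pattern is prescribed form a finite union of singletons and sets of the form $u'w^*u''$. Hence $\pi^0$ is finite-state.

Since $R(\omega_0^l\omega_1^j\omega_0)=e$, (F4) and (F5) show that $\langle l,j\rangle$ is met from exactly the states $B_j$ of $Q$. Refusing a site does not change this for other sites, by prefix-incomparability. It does not change it for the site itself, by (F5). Thus (∗) holds.

3\. *The supervisor.* Let $\kappa\ge1$. By Bertrand's postulate, there are distinct primes $p_1,\dots,p_h$ with
$$\kappa^{\eta_j}\le p_j\le2^{h+1}\kappa^{\eta_j}.$$
Obtain $\pi$ from $\pi^0$ by refusing $(uw^lv_j,d_j)$ whenever $l\ge1$ and $p_j\mid l$.

For $J\subseteq\{1,\dots,h\}$, put $q_J:=\prod_{j\in J}p_j$. Let $\pi^J$ be $\pi^0_u$ with the sites $\langle l,j\rangle$ refused for $j\in J$ and $p_j\mid l$. We claim that $\pi^J$ has a Moore machine with $O(q_J)$ states.

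Write the input as $v'v''$, where $v'$ is its longest common prefix with $www\cdots$. Put $c:=|w|+\max_j|v_j|$. In addition to running the fixed machine for $\pi^0_u$, store

- $\min(|v'|,c)$,
- $|v'|$ modulo $q_J|w|$,
- the word $v''$ if $|v''|\le c$, and an overflow flag otherwise.

These data can be updated after each event. For each $j\in J$, they determine whether the input equals $w^lv_j$ with $l\ge1$ and $p_j\mid l$. This proves the claim.

In particular, $\pi_u=\pi^{\{1,\dots,h\}}$ is finite-state. So $\pi$ is realized by a feasible supervisor $S$.

4\. *Its size under full observation.* For $x\in Q$ put $J(x):=\{j\mid x\in B_j\}$. By (∗) and (F2),
$$V(x,\pi_u)=V(x,\pi^{J(x)}).$$
By (5), $q_{J(x)}\le2^{h(h+1)}\kappa$.

A supervisor with full observation can therefore operate as follows. It runs $\pi^0$, while tracking the plant state and comparing the observation with $u$. If an event completes the observation $u$, the plant is then in a known state $x\in Q$, and the supervisor switches to $\pi^{J(x)}$. Otherwise it continues with $\pi^0$. Uncontrollable events that the plant cannot execute are selflooped.

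This supervisor is control equivalent to $S$. Hence $\mu_f(S)\le c_G\kappa$ for a constant $c_G$.

5\. *Its size under partial observation.* Let $S'$ be feasible and control equivalent to $S$. By (∗), $\pi$ meets every decision $(uw^lv_j,d_j)$ with $l\ge1$ from $x_0$. So $S'$ must decide each of them as $\pi$ does.

Suppose that $uw^i$ and $uw^{i'}$ lead to the same state of $S'$, where $0\le i<i'<p_1\cdots p_h$. Choose $j$ with $i\not\equiv i'\pmod{p_j}$, and choose $l\ge1$ with $p_j\mid i+l$. Then $uw^{i+l}v_j$ and $uw^{i'+l}v_j$ lead to the same state of $S'$. However, $d_j$ must be refused after the first word and granted after the second, a contradiction.

Therefore $\mu_p(S)\ge p_1\cdots p_h\ge\kappa^{\rho}$. Taking $\kappa=k/c_G$ for large $k$ completes the proof. ∎

By (1), part (a) answers Q1 for normal closed loops without any assumption on the plant.

**Corollary 1.** For every plant $G$, we have $\Pi^N_G(k)=\Theta(k^{\rho(G^N)})$. □

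Part (b) covers every plant that runs alongside an independent observable binary signal.

**Corollary 2.** If two observable events are selflooped at every state of $G$, then $\Pi_G(k)=\Theta(k^{\rho(G)})$.

*Proof:* Call the events $\sigma_0,\sigma_1$. Since $U_\varnothing U_\gamma=U_\gamma$, we have $R((\varnothing,\sigma_i)\,\omega)=R(\omega)$ for every nonempty $\omega$. So every loop is forked. If there is no loop, Theorem 2(c) applies. ∎

The hypotheses of Theorem 2 cannot simply be dropped.

**Example 2.** Let $X_m=\varnothing$, and for $i=1,2$ take transitions
$$x_0\xrightarrow{f_i}a_i\xrightarrow{d_i}b_i\xrightarrow{\mathit{tick}}a_i.$$
Only $d_1,d_2$ are controllable, and only $\mathit{tick}$ is observable. The step $(\{d_1,d_2\},\mathit{tick})$ gives a loop with $Q=\{a_1,a_2\}$ whose family contains both singletons. No loop has a larger $Q$, so $\rho(G)=2$.

A closed loop is determined by the numbers $n_i\le\infty$ of ticks before $d_i$ is first refused. If $n_i$ is finite, the strings $f_i(d_i\,\mathit{tick})^l$ with $0\le l\le n_i$ reach the same plant state and have different futures. Hence $\mu_f>n_i$. So when $\mu_f\le k$, a single counter that stops at $k$ suffices, and $\Pi_G(k)\le k+1$.

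## V. Exponents that occur and their computation

By (3) and Theorem 2(a),
$$\Pi_{G_{r,b}}(k)=\Theta(k^{r/b}).$$
Thus every rational exponent at least $1$ occurs, and the four-state plant $G_{3,2}$ has cost $\Theta(k^{3/2})$. A small extension of this example answers Q2.

**Theorem 3.** For all rationals $1\le\rho_1\le\rho_2$, there is a plant $G$ with
$$\Pi^N_G(k)=\Theta(k^{\rho_1})\qquad\text{and}\qquad\Pi_G(k)=\Theta(k^{\rho_2}).$$

*Proof:* Choose integers $1\le b'\le b\le r$ with $\rho_1=r/b$ and $\rho_2=r/b'$. Extend $G_{r,b}$ by a second observable uncontrollable event $\mathit{tock}$, selflooped at every mode. For each $j$, also add an unobservable controllable event $g_j$, selflooped at the modes in $I'_j:=\{j,\dots,j+b'-1\}$.

The events $g_j$ do not change any step relation, and $\mathit{tock}$ has the same relation as $\mathit{tick}$. As in the derivation of (3), loops that contain some $c_j$ have $\tau\le1$. Every other loop with $Q\ne\varnothing$ has all modes as $Q$, and is forked by $\mathit{tick}$ and $\mathit{tock}$.

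In $G$, the family of this loop consists of the sets $I_j$ and $I'_j\subseteq I_j$, so $\rho(G)=r/b'$. In $G^N$, the events $g_j$ give no decisions, so $\rho(G^N)=r/b$. Theorem 2(b) and Corollary 1 finish the proof. ∎

The same reduction procedure thus applies under normality and observability, as [4] shows, while the sizes it can achieve may follow different power laws.

Finally, we determine when partial observation costs at most a constant factor.

**Theorem 4.** For every plant, $\rho(G)$ is computable in polynomial space. For plants with $\Sigma_c\subseteq\Sigma_o$, the following hold.

1. $\Pi_G(k)=O(k)$ if and only if, for every loop with $\mathcal B(Q,e)\ne\varnothing$, some state belongs to all members of $\mathcal B(Q,e)$.
2. Deciding whether $\Pi_G(k)=O(k)$ is PSPACE-complete, even under the promise that $\Pi_G(k)$ is either $\Theta(k)$ or $\Theta(k^2)$.

*Proof:* A loop or a decision set can be guessed one step at a time, storing only the current relation. The dual of (2) has an optimal basic solution supported on at most $n$ sets. So we can verify $\rho(G)\ge q>0$ by guessing a loop and at most $n$ members of its family, and solving the resulting linear program. By Savitch's theorem, this test is in PSPACE.

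By Cramer's rule, $\rho(G)$ has denominator at most $n!$. Since $\rho(G)\le n$, all candidate values can be tested in polynomial space.

For 1), suppose that $\mathcal B(Q,e)\ne\varnothing$. Weights of total at most $1$ satisfy (2) exactly when they have total $1$ and their support lies in every member of the family. Now apply Theorem 2(a).

For 2), membership follows from the computation of $\rho(G)$ and Theorem 2(a). For hardness, take complete deterministic automata $A_1,\dots,A_r$ over $\{0,1\}$. Deciding whether their accepted languages cover $\{0,1\}^*$ is PSPACE-complete, by complementation from Kozen's intersection problem [16].

Build a plant in which every state is marked. Its observable events are $\mathit{tick},\#,0,1,c$, and only $c$ is controllable. It contains disjoint copies of the $A_i$ and the following transitions.

- Two unobservable events lead from $x_0$ to states $p$ and $q$, respectively. The event $\mathit{tick}$ is selflooped at both.
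- The event $\#$ leads from $p$ to a state $p'$, at which $0$ and $1$ are selflooped.
- The event $\#$ leads from $q$ to a state $q'$. Distinct unobservable events lead from $q'$ to the initial states of the $A_i$.
- The event $c$ leads to a deadlock state from $q$, from $p'$, and from every accepting state of every $A_i$.

A loop with $Q\ne\varnothing$ can be repeated indefinitely. So its observation lies in $\{0,1\}^+$ or in $\mathit{tick}^+$.

In the first case, $p'\in Q$ and $p'\in p'e$. Under the policy that grants everything, $p'$ meets every decision that any state of $Q$ meets. Hence $\tau\le1$.

In the second case, $Q=\{p,q\}$ and $e$ is the identity on $Q$. The decision $(\epsilon,c)$ gives $\{q\}\in\mathcal B(Q,e)$. Moreover, $\{p\}\in\mathcal B(Q,e)$ if and only if some $v\in\{0,1\}^*$ is rejected by all the $A_i$. Indeed, for such a $v$, only $p$ meets $(\#v,c)$. If there is no such $v$, then $q$ meets every decision that $p$ meets.

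Therefore $\rho(G)=1$ if the languages cover $\{0,1\}^*$, and $\rho(G)=2$ otherwise. Theorem 2(a) gives the stated growth rates. ∎

## VI. Conclusions

On every fixed plant, the minimum supervisor size under partial observation is polynomially bounded in the minimum size under full observation. For normal closed loops, the worst case is exactly of order $k^\rho$, where $\rho$ is a fractional covering number of the plant. The same holds for all feasible supervisors when the controllable events are observable or an optimal loop is forked. Every rational exponent at least $1$ occurs, and allowing the supervisor to disable unobservable events can raise the exponent by an arbitrary amount.

Two cases are not settled. For plants with unobservable controllable events, $\rho(G)>1$ and no forked optimal loop, our general bounds on $\Pi_G$ are only $\Omega(k)$ and $O(k^{\rho(G)})$, and Example 2 shows that the latter need not be attained. If only nonblocking closed loops are counted, the upper bound remains valid, but we have not determined the exact exponent.
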